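# Detection Limits for High Dimensional Quantile Regression at Tail Levels under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-type and sum-type tests for high-dimensional quantile regression, and their Cauchy combination, use the response only through the scores at the level $\tau$ under test. We determine how far they can be improved in the tail. The covariates are centered Gaussian, the only adjustment variable is an intercept, and $p$, $1/\tau$ and $n\tau$ grow polynomially in $n$. The null restricts only the $\tau$th conditional quantile. The alternatives are local $s$-sparse linear models with independent errors from a regular density. Let $I$ be the Fisher information of the error and $I_\tau$ the information in one score. For identity covariance, every test based on the scores needs $\|\beta\|^2$ of order at least $s\log(1+\sqrt p/s)/(nI_\tau)$, whereas the minimax order is
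$$
\frac1{nI_\tau}+\frac{s}{nI}\log\Big(1+\frac{\sqrt{pI/I_\tau}}{s}\Big).
$$
The ratio can be as large as $I/I_\tau$, which is polynomial in $n$. We also find the exact constants in three sparsity regimes. A single test attains the rate and the constants. It controls size in finite samples and requires neither $s$ nor the error density.

## 1 Introduction

The limits of global testing in linear regression are well understood when the errors are Gaussian (Ingster et al., 2010; Arias-Castro et al., 2011). For an isotropic Gaussian design with $p<n$, an $s$-sparse coefficient vector becomes detectable when its squared norm reaches the order $s\log(1+\sqrt p/s)/n$ (Carpentier et al., 2018).

Quantile regression (Koenker and Bassett, 1978) asks whether the covariates move one specified quantile of the response. This null hypothesis allows them to affect the rest of the distribution. An effect on the mean or the median therefore does not establish an effect in the tail.

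Several tests are available in high dimensions. Zhang et al. (2018) test conditional quantile dependence. Tang et al. (2022) use the maximum of marginal score statistics, and Chen et al. (2024) use a U-statistic of the scores. The closest work to ours is Zhao, Liu and Zhuang (2025). Motivated by tail quantiles, they study the asymptotic independence of the last two statistics at a fixed level and combine them by the Cauchy rule to adapt to sparsity.

Later work includes a rank-based max-sum test for independent errors (Zhao and Yuan, 2026), inference over sets of levels bounded away from 0 and 1 (Jacobson et al., 2026), and minimax aggregation of fixed levels for one tested covariate (Jiang and Wang, 2026). Tang et al. (2024) study high-dimensional estimation at extreme levels. To our knowledge, the detection limit for a global test at a tail level has not been determined.

We determine it for the Gaussian linear alternatives of Zhao, Liu and Zhuang, with an unknown intercept, identity covariance and $\tau\to0$ polynomially. We first prove a lower bound for every test based on the quantile scores. We then construct a test that beats this bound, by a polynomial factor when $s$ grows polynomially, and remains valid under the quantile null. It learns a direction from the bulk of the sample and uses the tail only to check that direction. A second lower bound shows that no valid test has a better rate, or a better constant in three sparsity regimes.

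The test uses familiar devices: data splitting (Cox, 1975), the pivotal law of quantile indicators (Chernozhukov et al., 2009), and maximization of a $p$-value over a confidence set (Berger and Boos, 1994). Our boundary in the intermediate regime is a rescaling of the curve of Donoho and Jin (2004). The same rescaled curve is known from sparse classification (Jin, 2009; Ingster et al., 2009; Fan et al., 2013). The main difficulty here is that the least favorable null must itself carry a strong signal, so the usual comparison with pure noise is too weak.

Section 2 states the results and describes the test. Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2 Method

Let $(Y_i,X_i)$, $1\le i\le n$, be i.i.d., with $X_i\sim N(0,\Sigma)$ in $\mathbb R^p$ and $\Sigma$ positive definite. The null hypothesis is
$$
H_0:\quad P(Y\le a\mid X)=\tau\ \text{ almost surely, for some } a\in\mathbb R. \tag{2.1}
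$$
Fix $\alpha\in(0,1)$. A sequence of tests is *valid* if its supremal rejection probability under (2.1) is at most $\alpha+o(1)$. The alternatives are
$$
Y_i=a+X_i^\top\beta+\varepsilon_i, \tag{2.2}
$$
where $\varepsilon_i$ is independent of $X_i$ and has a fixed density $f$ and distribution function $F$. The slope of the $\tau$th conditional quantile is then $\beta$. Put
$$
\phi=-\frac{f'}f,\quad y_\tau=F^{-1}(\tau),\quad I=\int\phi^2f,\quad I_\tau=\frac{f(y_\tau)^2}{\tau(1-\tau)},\quad \gamma=\frac{I_\tau}{I}.
$$

The results use three conditions.

- **(C1)** The density $f$ is positive and locally absolutely continuous. For all $y,y'$ we have $|\phi(y)-\phi(y')|\le C(1+|y-y'|)$, and $|\phi|\le Cf/F$ near $-\infty$.
- **(C2)** The eigenvalues of $\Sigma$ lie in $[1/C,C]$.
- **(C3)** For a fixed $c>0$, we have $n^c\le p\le n^{1/c}$ and $n^{c-1}\le\tau\le n^{-c}$. The separation $\rho$ below satisfies $0<\rho\le n^{-2c}$.

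Condition (C1) holds for normal, Laplace, logistic and Student errors. Condition (C2) is the usual eigenvalue condition. Condition (C3) describes a lower tail containing polynomially many observations; upper tails follow by changing the sign of $Y$.

For $1\le s\le p$, define the local alternatives and the minimal power of a test $\varphi$ by
$$
\mathcal B=\{\beta:\|\beta\|_0\le s,\ \rho\le\|\beta\|\le n^{-c}\},\qquad
\operatorname{Pow}(\varphi)=\inf_{a\in\mathbb R,\ \beta\in\mathcal B}E_{a,\beta}\,\varphi .
$$

The quantile scores are $\hat\psi_i=1\{Y_i\le Y_{(\lceil n\tau\rceil)}\}-\tau$. A *score test* is any test that depends on the data only through $(X_i,\hat\psi_i)_{i\le n}$. This class contains the max-type, sum-type and Cauchy combination tests of Zhao, Liu and Zhuang (2025), with any critical values. It also contains the order-statistic combinations they suggest for future work.

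**Theorem 2.1.** *Assume (C1), (C3) and $\Sigma=\mathbf I_p$. Suppose $\rho/\rho_{\rm score}\to0$, where*
$$
\rho_{\rm score}^2=\frac{s}{nI_\tau}\log\Big(1+\frac{\sqrt p}{s}\Big).
$$
*Then every score test with size at most $\alpha+o(1)$ at $\beta=0$ has $\operatorname{Pow}(\varphi)\le\alpha+o(1)$.*

We now construct a test outside this class. Let $R_i$ be the rank of $Y_i$, with ties broken by index. Set
$$
\mathcal K=\{k\in\mathbb Z:|k-n\tau|\le\sqrt{n\tau}\log n\},\qquad k^+=\max\mathcal K,\qquad n_0=\lfloor n/\log n\rfloor .
$$
Let $J_1,J_2,\ldots$ enumerate the step functions on $[0,1]$ with rational values, rational breakpoints and positive $L^2$ norm. Let $\eta_t(x)=\operatorname{sign}(x)(|x|-t)_+$, applied coordinatewise to vectors.

1. *Learn.* For $l\le\log n$, compute $G_l=\sum_iw_{li}X_i$, where $w_l$ is the unit vector with
$$w_{li}\propto J_l(R_i/n)\,1\{i\le n-n_0,\ R_i>k^+\}.$$
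The candidate directions are $\eta_t(G_l)/\|\eta_t(G_l)\|$ for integers $0\le t\le\log n$. Undefined candidates are omitted.

2. *Select.* Let $\hat v$ be the first candidate maximizing $v^\top H$, where $H=\sum_{i>n-n_0,\ R_i>n/2}X_i$.

3. *Check.* Let $T_k$ be the one-sample Student statistic of $\{-\hat v^\top X_i:R_i\le k\}$. Reject if, for every $k\in\mathcal K$, $T_k$ exceeds the upper $(\alpha-\log^{-2}n)$ quantile of $t_{k-1}$.

Call this test $\hat\varphi$. It does not reject unless a candidate exists, $\alpha>\log^{-2}n$, and $\mathcal K$ is a nonempty subset of $[2,n/2)$. Define
$$
\rho_*^2=\frac1{nI_\tau}+\frac s{nI}\log\Big(1+\frac{\sqrt{p/\gamma}}{s}\Big).
$$

**Theorem 2.2.**

*(a) For every $n$, the test $\hat\varphi$ has size at most $\alpha$ under (2.1).*

*(b) Under (C1)–(C3), if $\rho/\rho_*\to\infty$, then $\operatorname{Pow}(\hat\varphi)\to1$.*

*(c) Under (C1) and (C3), if $\Sigma=\mathbf I_p$ and $\rho/\rho_*\to0$, then every valid test has $\operatorname{Pow}(\varphi)\le\alpha+o(1)$.*

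The second term of $\rho_*^2$ equals $\rho_{\rm score}^2$ with $(p,s)$ replaced by $(\gamma p,\gamma s)$. The bulk of the sample thus reduces both the effective dimension and the effective sparsity by the factor $\gamma$. The ratio $\rho^2_{\rm score}/\rho_*^2$ has order $1/\gamma$ when $1/\gamma\le s\le p^{1/2-\epsilon}$ for a fixed $\epsilon>0$. It has order $\gamma^{-1/2}$ when $s\ge\sqrt{p/\gamma}$.

To state the constants, let $z_\alpha=\Phi^{-1}(1-\alpha)$. For $0<\kappa<1$, put
$$
r_\kappa(b)=\begin{cases}
b-\frac{1-\kappa}{2}, & \frac{1-\kappa}2<b\le\frac{3(1-\kappa)}4,\\[4pt]
\big(\sqrt{1-\kappa}-\sqrt{1-\kappa-b}\big)^2, & \frac{3(1-\kappa)}4<b<1-\kappa .
\end{cases}
$$

**Theorem 2.3.** *Assume (C1), (C3) and $\Sigma=\mathbf I_p$. Let $\delta,r\in(0,\infty)$.*

*(i) Suppose $s\gamma\log p\to0$ and $nI_\tau\rho^2\to\delta^2$. Then every valid test has $\operatorname{Pow}(\varphi)\le\Phi(\delta-z_\alpha)+o(1)$, and $\hat\varphi$ attains this bound.*

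*(ii) Suppose $\gamma=p^{-\kappa+o(1)}$ and $s=p^{1-b+o(1)}$, where $0<\kappa<1$ and $(1-\kappa)/2<b<1-\kappa$. Suppose also that $nI\rho^2/(2s\log p)\to r$. If $r<r_\kappa(b)$, every valid test has $\operatorname{Pow}(\varphi)\le\alpha+o(1)$. If $r>r_\kappa(b)$, then $\operatorname{Pow}(\hat\varphi)\to1$.*

*(iii) Suppose $s^2\gamma/p\to\infty$ and $n\sqrt{II_\tau}\,\rho^2/\sqrt p\to\delta$. Then every valid test has $\operatorname{Pow}(\varphi)\le\Phi(\delta-z_\alpha)+o(1)$, and $\hat\varphi$ attains this bound.*

The bound in (i) is proved against a single alternative. In that regime, $\hat\varphi$ is therefore asymptotically as powerful as the best valid test that knows $\beta$. In all three regimes, adaptation to $s$ and $f$ has no asymptotic cost. The direction is chosen before the tail covariates are examined, so the level need not be divided between a sparse test and a dense test.

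## 3 Examples

As $\tau\to0$, the information ratio behaves as follows.

| Error | Normal | Laplace | Logistic | $t_\nu$ |
|---|---|---|---|---|
| $\gamma$ | $\sim2\tau\log(1/\tau)$ | $\sim\tau$ | $\sim3\tau$ | $\asymp\tau^{1+2/\nu}$ |

For logistic errors with $p=n$ and $\tau=n^{-1/3}$, the two rates have the following orders.

| $s$ | Case of Theorem 2.3 | $\rho^2_{\rm score}$ | $\rho_*^2$ |
|---|---|---|---|
| $n^{1/4}$ | (i) | $n^{-5/12}\log n$ | $n^{-2/3}$ |
| $n^{2/5}$ | (ii) | $n^{-4/15}\log n$ | $n^{-3/5}\log n$ |
| $n$ | (iii) | $n^{-1/6}$ | $n^{-1/3}$ |

Whenever $\rho_*\ll\rho\ll\rho_{\rm score}$, the minimal power of $\hat\varphi$ tends to one. The minimal power of every combination of the max-type and sum-type statistics is then asymptotically no larger than its size.

## 4 Conclusion

For Gaussian designs and local linear alternatives, tests based on tail quantile scores can be improved by a polynomial factor while remaining valid under the quantile null. For identity covariance, Theorems 2.2 and 2.3 give the limit of this improvement.

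The gain requires the effect to be visible outside the tail, as it is in (2.2). We make no power claim for effects confined to the tail. We also leave open further adjustment covariates, exact constants for correlated designs, and the constants at the transitions between the three regimes. Our power results are asymptotic, and we have not studied the test numerically.

## Appendix

The lemmas assume (C1)–(C3). The positive constants $C$ and $c'$ may change from line to line. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. Set $h=n^{-c/2}$. Since $\hat\varphi$ is invariant to shifts of the responses, we take $a=0$ in (2.2). Uniform power statements are proved along arbitrary sequences $\beta\in\mathcal B$.

For such $\beta$, put
$$
\sigma^2=\beta^\top\Sigma\beta,\qquad \xi_i=X_i^\top\beta/\sigma,\qquad u=\Sigma\beta/\sigma .
$$
Then $Y_i=\sigma\xi_i+\varepsilon_i$ and $X_i=\xi_iu+X_i^\perp$, where $X_i^\perp\sim N(0,\Sigma-uu^\top)$ is independent of $(\xi_i,\varepsilon_i)$. Write $F_\sigma$ and $f_\sigma$ for the distribution function and density of $Y_i$.

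We use three standard results (Boucheron et al., 2013, Chapter 3; Hall and Heyde, 1980, Chapter 3).

- *Efron–Stein.* If $Z$ is a function of independent variables and $Z_j$ does not depend on the $j$th, then $\operatorname{Var}Z\le\sum_jE(Z-Z_j)^2$.
- *Poincaré.* For standard normal $N$ and Lipschitz $g$, $\operatorname{Var}g(N)\le E\|\nabla g(N)\|^2$.
- *Martingale limit theorem.* Suppose martingale differences $\zeta_l$ are uniformly $o(1)$ and their conditional variances sum to a constant $v>0$. Then $\sum\zeta_l\Rightarrow N(0,v)$ and $\sum\zeta_l^2\to v$ in probability.

**Lemma A.1 (The error density).**

*(i) The variable $\phi(\varepsilon)$ is sub-Gaussian, $n^{-C}\le\gamma\le C\tau\log n$, and*
$$
\big|\log f(y-t)-\log f(y)-t\phi(y)\big|\le C(|t|+t^2). \tag{A.1}
$$

*(ii) Uniformly over $\tau/4\le F(y)\le4\tau$ and $|t|\le2h$, both $|\phi|$ and $f/F$ are $O(\sqrt{\log n})$ at $y+t$. Moreover,*
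$$
f(y)\asymp f(y_\tau),\quad F_\sigma(y)\sim F(y),\quad f_\sigma(y)\sim f(y),\quad Ef(y-\sigma\xi)^2\sim f(y)^2 .
$$
*If $F(y)\sim\tau$, then $f(y)\sim f(y_\tau)$.*

*(iii) We have $E(\xi\mid Y)=\sigma E\{\phi(\varepsilon)\mid Y\}$. Except with negligible probability, $|E(\xi\mid Y)|\le C\sigma\log n$ and $E(\xi^2\mid Y)\le C$.*

*Proof.* Integrating $\phi$ over $[y-t,y]$ gives (A.1). Since $f(\cdot-t)$ integrates to one, $Ee^{t\phi(\varepsilon)}\le e^{C(|t|+t^2)}$. Jensen's inequality then gives
$$
f(y)/F(y)=E\{-\phi(\varepsilon)\mid\varepsilon\le y\}\le C\sqrt{\log\{2/F(y)\}} .
$$
This bounds $\gamma$ from above. It also shows that $\log F$ is $C\sqrt{\log n}$-Lipschitz on $\{F\ge n^{-2}\}$.

Near $-\infty$, (C1) says that $|(\log f)'|\le C(\log F)'$. This gives the lower bound on $\gamma$, the bound on $\phi$, and both comparisons of $f(y)$ with $f(y_\tau)$. Since $P(|\sigma\xi|>h)$ is negligible, $F_\sigma(y)\sim F(y)$. The other two equivalences follow from (A.1).

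The identity in (iii) is Gaussian integration by parts. The event $|\phi(Y)|>\log n$ has negligible probability. Outside it, (A.1) bounds the conditional density of $\xi$ relative to $N(0,1)$ by $2\exp\{o(1)(|z|+z^2)\}$. Together with $|\phi(\varepsilon)|\le|\phi(Y)|+C(1+\sigma|\xi|)$, this gives both bounds. ∎

**Lemma A.2 (The three steps of the test).** *Suppose $\liminf nI_\tau\sigma^2>0$. Put $\Lambda=\sqrt{nI}\,\sigma$ and $\Delta(v)=\sqrt\gamma\,\Lambda\,u^\top v$.*

*(i) For fixed $l$, $G_l=Au+G^\perp$, where $G^\perp\sim N(0,\Sigma-uu^\top)$ is independent of $A$, and $A/\Lambda\to\omega_l$ in $L^1$. The constants $\omega_l$ have supremum one.*

*(ii) $\Delta(\hat v)\ge\max_v\Delta(v)-o_P(1)$, where the maximum is over the candidates.*

*(iii) For some $N_n\Rightarrow N(0,1)$,*
$$
\min_{k\in\mathcal K}T_k=\{1+o_P(1)\}\frac{\Delta(\hat v)}{\sqrt{\hat v^\top\Sigma\hat v}}+N_n+o_P(1).
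$$

*Proof.* (i) The weights depend only on $\mathbf Y=(Y_1,\dots,Y_n)$. This gives the decomposition with $A=\sum_iw_{li}\xi_i$.

Let $\tilde w_i$ be the unnormalized weights. Their squares sum to $n\{\int J_l^2+o(1)\}$. By Lemma A.1(iii), $\sum\tilde w_i\xi_i$ differs from $\sigma E\{\sum\tilde w_i\phi(\varepsilon_i)\mid\mathbf Y\}$ by $O(\sqrt n)=o(n\sigma)$ in $L^2$. Also $R_1/n-F(\varepsilon_1)\to0$ in probability. Exchangeability and the law of large numbers give
$$
n^{-1}\sum_i\tilde w_i\phi(\varepsilon_i)\to\int_0^1J_l\cdot(\phi\circ F^{-1})\quad\text{in }L^1 .
$$
Thus $\omega_l$ is the cosine of the angle between $J_l$ and $\phi\circ F^{-1}$. Its supremum is one because the $J_l$ are dense in $L^2(0,1)$.

(ii) Since $n_0\sigma^2\to\infty$, the same argument gives $H=A'u+H^\perp$, with $A'/(n_0\sigma)\to f(F^{-1}(1/2))>0$ in probability. Given all $(Y_i,\xi_i)$, the Gaussian vector $H^\perp$ is independent of the $O(\log^2n)$ candidates. Hence $\max_v|v^\top H^\perp|=O_P(\sqrt{n_0}\log n)$. The resulting loss in $\Delta$ is $O_P(\sqrt{nI_\tau/n_0}\,\log n)=o_P(1)$.

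(iii) Let $y'=F_\sigma^{-1}(\tau)$ and $K=\#\{i:Y_i\le y'\}$. Then $P(K\in\mathcal K)\to1$. Write
$$
W_i=-\frac{\hat v^\top X_i}{\sqrt{\hat v^\top\Sigma\hat v}}=-c_v\xi_i+W_i^\perp,\qquad c_v=\frac{u^\top\hat v}{\sqrt{\hat v^\top\Sigma\hat v}}\in[-1,1].
$$
Condition on the indices and values of the observations with $Y_i>y'$. On $\{K\in\mathcal K\}$ this fixes $\hat v$. The other $K$ observations are i.i.d. from the law given $Y\le y'$.

Under that law, $\xi$ has density $F(y'-\sigma z)/\tau$ relative to $N(0,1)$. This density is $1+o(1)$ for $|\sigma z|\le h$ and is at most $1/\tau$ elsewhere. The mean of $\xi$ is $-\sigma f_\sigma(y')/\tau\sim-\sigma f(y_\tau)/\tau=o(1)$. So $W_i$ has variance $1+o(1)$ and a bounded fourth moment. Lyapunov's theorem gives the stated expansion for $T_K$.

It remains to vary $k$ within $\mathcal K$. Given $\mathbf Y$, the $\xi_i$ are independent and satisfy the bounds of Lemma A.1(iii). Given all $(Y_i,\xi_i)$ and $\hat v$, the $W_i^\perp$ with $R_i\le k^+$ are independent $N(0,1-c_v^2)$. Apply Kolmogorov's maximal inequality to each part. Uniformly over $k,k'\in\mathcal K$,
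$$
\Big|\sum_{k<R_i\le k'}W_i\Big|=O_P\big(|\mathcal K|^{1/2}+|\mathcal K|\sigma\log n\big)=o_P(\sqrt{n\tau}).
$$
Finally, $\sum_{R_i\in\mathcal K}W_i^2=O_P(|\mathcal K|)=o_P(n\tau)$, so the sample variances tend to one uniformly. ∎

The next two lemmas concern lower bounds and take $\Sigma=\mathbf I_p$. Let $\Pi$ be a prior on $\beta$ with independent coordinates such that
$$
E\|\beta\|^{2k}=O(n^{-2ck})\ \text{ for every fixed }k,\qquad nI_\tau\log n\sum_jE\beta_j^4\to0. \tag{A.2}
$$
Write $[t]$ for the projection of $t$ onto $[-h,h]$. By Markov's inequality, replacing $X_i^\top\beta$ by $[X_i^\top\beta]$ in (2.2) changes the joint law of $\beta$ and the data negligibly in total variation. We make this replacement.

We split this model into a large part that will be shared with the null and a small binary part. Put $F_t^*=F(y_0-t)$, with $y_0$ chosen so that $EF^*_{[X^\top\beta]}=\tau$. Then $|y_0-y_\tau|\le h$. For $|t|\le h$, Lemma A.1 gives
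$$
F_t^*=\tau\{1+O(h\sqrt{\log n})\},\quad f(y_0-t)\sim f(y_\tau),\quad |f'(y_0-t)|\le Cf(y_\tau)\sqrt{\log n}. \tag{A.3}
$$

Let $\mathcal Y=\{y:|\phi(y)|\le\log n\}$. Its complement has negligible probability under $f$, and $f(y-t)=f(y)\{1+O(h\log n)\}$ on $\mathcal Y$. Let $g_1$ and $g_0$ be the density $f$ conditioned on $\mathcal Y\cap(-\infty,y_0]$ and on $\mathcal Y\cap(y_0,\infty)$, respectively. With $\pi_n=1/\log n$, define $q_t$ by
$$
f(y-t)=q_t(y)+\pi_n\{\theta_tg_1(y)+(1-\theta_t)g_0(y)\},\qquad \theta_t=\frac{F_t^*-\pi_n\tau}{\pi_n}. \tag{A.4}
$$
For large $n$, we have $0<\theta_t=o(1)$. Also $q_t\sim\pi_nf$ where $g_1>0$, and $q_t\sim f(\cdot-t)$ elsewhere, uniformly. Thus $q_t$ is positive. Its total mass is $1-\pi_n$, and its mass below $y_0$ is $\pi_n\tau$.

Call an observation *marked* if it comes from the second term of (A.4). Marks have probability $\pi_n$, independently of $(X,\beta)$. Let $\mathbb P$ be the joint law of $\beta\sim\Pi$, the data and the marks.

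Define $\mathbb Q$ in the same way, keeping $q_t$ but replacing $\theta_t$ in the second term by $\theta_*=(\tau-\pi_n\tau)/\pi_n$. Under $\mathbb Q$,
$$
P(Y\le y_0\mid X,\beta)=\pi_n\tau+\pi_n\theta_*=\tau .
$$
The data under $\mathbb Q$ are therefore a mixture of i.i.d. samples satisfying (2.1). Finally, define $m=(m_1,\dots,m_p)$ by
$$
m_j=E_{\mathbb P}(\beta_j\mid\text{data, marks, }\beta_{-j}).
$$

**Lemma A.3 (Reduction to one coordinate).** *Suppose (A.2) holds and $E_{\mathbb P}(nI_\tau\|m\|^2-\delta^2)_+\to0$ for some $\delta\ge0$. Then every valid test has $\Pi$-average power at most $\Phi(\delta-z_\alpha)+o(1)$.*

*Proof.* Let $\mathcal F_0$ be generated by the marks and the unmarked observations. These have the same law under $\mathbb P$ and $\mathbb Q$. List the marked observations as $(X_l,B_l)$, $l\le M$, with $B_l=1\{Y_l\le y_0\}$. Given $B_l$, the response has density $g_{B_l}$ under both laws, so it acts only as randomization.

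Let $\mathcal F_l$ add the first $l$ marked pairs, and put $\Psi_l(x)=E_{\mathbb P}(F^*_{[x^\top\beta]}\mid\mathcal F_{l-1})$. Since $X_l$ is independent of $\beta$ and the past, the likelihood ratio is $\prod_l(1+\zeta_l)$, where
$$
\zeta_l=\frac{\{\Psi_l(X_l)-\tau\}(B_l-\theta_*)}{\pi_n\theta_*(1-\theta_*)} .
$$
Under $\mathbb Q$ these are martingale differences, and they are uniformly $o(1)$ by (A.3). Let $E_x$ denote expectation over an independent $x\sim N(0,\mathbf I_p)$. The conditional variances are
$$
V_l=\{1+o(1)\}\frac{E_x\{\Psi_l(x)-\tau\}^2}{\pi_n\tau}.
$$

*Bounding the variances.* Put $t_j=x^\top\beta-x_j\beta_j$, and define $e_j(x,\beta)$ by
$$
F^*_{[x^\top\beta]}-F^*_{[t_j]}=-x_j\beta_jf(y_0-[t_j])+e_j(x,\beta).
$$
If neither argument is truncated, (A.3) gives $|e_j|\le Cf(y_\tau)\sqrt{\log n}\,x_j^2\beta_j^2$. Truncation has negligible probability, uniformly in $j$, and $|e_j|\le1+C|x_j\beta_j|$ always. By (A.2), $(n/\tau)\sum_jEe_j^2\to0$.

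For fixed $x$, $t_j$ depends only on $\beta_{-j}$. The tower property and Jensen's inequality give
$$
\big(E_{\mathbb P}\{\beta_jf(y_0-[t_j])\mid\mathcal F_{l-1}\}\big)^2\le\{1+o(1)\}f(y_\tau)^2E_{\mathbb P}(m_j^2\mid\mathcal F_{l-1}).
$$
Apply Efron–Stein in $x$. For every fixed $\iota>0$,
$$
\operatorname{Var}_x\Psi_l(x)\le E_{\mathbb P}\Big[\{1+\iota+o(1)\}f(y_\tau)^2\|m\|^2+C_\iota\sum_jE_xe_j^2\ \Big|\ \mathcal F_{l-1}\Big].
$$

For the mean, let $\tau(\beta)=E_xF^*_{[x^\top\beta]}$, which has prior mean $\tau$. Then
$$
\{E_x\Psi_l(x)-\tau\}^2\le E_{\mathbb P}[\{\tau(\beta)-\tau\}^2\mid\mathcal F_{l-1}].
$$
Efron–Stein in $\beta$ gives $\operatorname{Var}\tau(\beta)\le\sum_jE(E_xe_j)^2=o(\tau/n)$.

Combining these bounds with the hypothesis yields
$$
n\pi_nV_l\le\{1+\iota+o(1)\}\delta^2+E_{\mathbb P}(Z_n\mid\mathcal F_{l-1}),
$$
where $Z_n\ge0$ does not depend on $l$ and $E_{\mathbb P}Z_n\to0$. Now $M$ is $\mathcal F_0$-measurable, $M/(n\pi_n)\to1$ in probability, and $\iota$ is arbitrary. Hence $\mathbb P(\sum_lV_l>\delta_1^2)\to0$ for every $\delta_1>\delta$.

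*Bounding the power.* Modify $\mathbb P$ by setting $\zeta_l=0$ from the first index at which $V_1+\dots+V_l>\delta_1^2$. This changes the law of the observations by $o(1)$ in total variation. Let $V\le\delta_1^2$ be the retained sum of variances.

Append $n$ conditionally independent signs. They are fair under $\mathbb Q$ and have mean $\{(\delta_1^2-V)/n\}^{1/2}$ under the modified $\mathbb P$. A test may ignore them. The conditional variances now sum to exactly $\delta_1^2$, so the log likelihood ratio converges under $\mathbb Q$ to $N(-\delta_1^2/2,\delta_1^2)$.

A valid test has $\mathbb Q$-size at most $\alpha+o(1)$. The Neyman–Pearson lemma and Le Cam's third lemma bound its power by $\Phi(\delta_1-z_\alpha)+o(1)$. Let $\delta_1\downarrow\delta$. ∎

Let $\Pi(\epsilon,\mu)$ be the product prior under which $\beta_j=\pm\mu/\sqrt{nI}$ with probability $\epsilon/2$ each, and $\beta_j=0$ otherwise.

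**Lemma A.4 (The one-coordinate bound).** *Suppose $1/p\le\epsilon\le1/2$, $\mu^2=O(\log n)$ and $p\epsilon\mu^2/n=O(\rho^2)$. Then $\Pi(\epsilon,\mu)$ satisfies (A.2). For each fixed $\lambda\in[1,2]$,*
$$
nI_\tau E_{\mathbb P}\|m\|^2\le\gamma p\mu^2\min\Big\{\frac{\epsilon^2}{1-\epsilon}\big(e^{\{1+o(1)\}\mu^2}-1\big),\ 2\epsilon^\lambda e^{\{\lambda(\lambda-1)/2+o(1)\}\mu^2}\Big\}. \tag{A.5}
$$

*Proof.* Binomial moments give the first part of (A.2). The second expression in (A.2) equals $\gamma\mu^2\log n\,E\|\beta\|^2$, which tends to zero.

For $t,t+d\in[-h,h]$, let $1+U$ be the likelihood ratio of the response and its mark at $t+d$ against $t$. Let $U_0=f(y-t-d)/f(y-t)-1$. By (A.1) and dominated convergence, $E_tU_0^2\sim Id^2$ and $E_t|U_0|^3=O(|d|^3)$.

We have $|F^*_{t+d}-F^*_t|\le C|d|\tau\sqrt{\log n}$. On $\{g_1>0\}$, which has probability $O(\tau)$, (A.4) gives $|U|\le C|d|\log^2n$. Elsewhere it gives $|U|\le\{1+o(1)\}|U_0|+o(|d|)$. Hence, uniformly,
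$$
E_tU^2\le\{1+o(1)\}Id^2,\qquad E_t|U|^3=o(d^2).
$$

Fix $\beta_{-j}$. Let $L_\pm$ be the likelihood ratios of the data and marks for $\beta_j=\pm\mu/\sqrt{nI}$ against $\beta_j=0$, and let $E_0$ refer to the latter. For each observation, $|d|\le\mu|X_{ij}|/\sqrt{nI}$. The inequality
$$
(1+U)^\lambda\le1+\lambda U+\tfrac12\lambda(\lambda-1)U^2+C|U|^3
$$
and independence give $E_0L_\pm^\lambda\le\exp[\{\lambda(\lambda-1)/2+o(1)\}\mu^2]$.

With $\bar L=(L_++L_-)/2$, Bayes' formula gives
$$
nI\,E_{\mathbb P}(m_j^2\mid\beta_{-j})=\mu^2E_0\frac{\epsilon^2(L_+-L_-)^2/4}{1-\epsilon+\epsilon\bar L}.
$$
For the first bound, use $(L_+-L_-)^2\le2(L_+-1)^2+2(L_--1)^2$. For the second, the fraction is at most $2(\epsilon\bar L)^\lambda\le\epsilon^\lambda(L_+^\lambda+L_-^\lambda)$. ∎

### Proof of Theorem 2.1

Let $\beta=\rho u$, where $u$ is uniform over vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Compare this mixture with the model in which $Y\sim f_\rho$ is independent of $X$. In the latter, $(X_i,\hat\psi_i)_{i\le n}$ has the same law as at $\beta=0$.

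Put $k=\lceil n\tau\rceil$. Condition on the scores, on $y=Y_{(k)}$, and on the index of $Y_{(k)}$. These have the same law in all the models under comparison. With probability tending to one, $\tau/4\le F(y)\le4\tau$.

Given $u$ and this information, the $X_i$ are independent. Their densities relative to $N(0,\mathbf I_p)$ are $g_i(u^\top x)$, where $g_i(z)$ equals
$$
\frac{F(y-\rho z)}{F_\rho(y)},\qquad\frac{f(y-\rho z)}{f_\rho(y)},\qquad\frac{1-F(y-\rho z)}{1-F_\rho(y)}
$$
for $R_i<k$, $R_i=k$ and $R_i>k$, respectively. Poincaré's inequality and Lemma A.1(ii) give
$$
\sum_i\operatorname{Var}g_i(\xi)\le\lambda_n:=CnI_\tau\rho^2+o(1)=o\{s\log(1+\sqrt p/s)\}.
$$

Let $u'$ be an independent copy of $u$. Expansion in Hermite polynomials shows that
$$
E_x\{g_i(u^\top x)g_i(u'^\top x)\}\le1+|u^\top u'|\operatorname{Var}g_i(\xi).
$$
The conditional second moment of the mixture likelihood ratio is thus at most $E\exp(\lambda_n|u^\top u'|)$.

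The overlap of the two supports is hypergeometric. Its moment generating function is at most that of $\mathrm{Bin}(s,s/p)$ (Hoeffding, 1963). Therefore
$$
E\cosh(\lambda_nu^\top u')\le\exp\Big[\frac{s^2}p\{\cosh(\lambda_n/s)-1\}\Big]\le\exp\Big\{\frac{s^2}{2p}(e^{\lambda_n/s}-1)^2\Big\}\to1 .
$$
The limit uses $(1+x)^\iota-1\le\iota x$ for $0\le\iota\le1$. Since $e^{|x|}-1\le2(\cosh x-1)+\sqrt{2(\cosh x-1)}$, the second moment tends to one. The total variation distance tends to zero, which proves the theorem. ∎

### Proof of Theorem 2.2

**(a)** Under (2.1), $B_i=1\{Y_i\le a\}$ is Bernoulli$(\tau)$ and independent of $X_i$. Let $K=\sum_iB_i$. By Chebyshev's inequality, $P(K\notin\mathcal K)\le\log^{-2}n$.

Condition on all $B_i$ and on the observations with $B_i=0$. If $K\in\mathcal K$, this determines the observations of rank above $k^+$ and their ranks, and hence $\hat v$. The remaining covariates belong to the $K$ smallest responses and are i.i.d. $N(0,\Sigma)$. Thus $T_K$ has exactly the $t_{K-1}$ law. Rejection requires $T_K$ to exceed its critical value, so the size is at most $\alpha$.

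**(b)** Put $x=\sqrt{p/\gamma}/s$ and $L=s\log(1+x)$. The hypothesis gives $\gamma\Lambda^2\to\infty$ and $\Lambda^2/L\to\infty$. Fix $l$ with $\omega_l>0$. Take $t=0$ if $x\le1$, and otherwise $t=\lceil C\sqrt{\log(1+x)}\rceil$ with $C$ large. Then $t\le\log n$ for large $n$, and $t^2s=O(L)$. The Gaussian tail bound gives
$$
E\|\eta_t(G^\perp)\|^2\le\frac{Cp}{(1+x)^2}=\frac{C\gamma s^2x^2}{(1+x)^2}\le C\gamma L^2 .
$$
Since $\eta_t$ is 1-Lipschitz, $\|\eta_t(G_l)\|=O_P(\Lambda+\sqrt\gamma L)$.

Let $S$ be the support of $\beta$. By (C2), $\|u\|\le C$ and $\|u_S\|\ge u^\top\beta/\|\beta\|\ge c'$. Condition on $A$, which is positive with probability tending to one. By symmetry of the noise, each $u_jE\eta_t(Au_j+G_j^\perp)$ is nonnegative. It is also at least $Au_j^2-t|u_j|$.

Thus $u^\top\eta_t(G_l)$ has conditional mean at least $A\|u_S\|^2-t\sqrt s\|u_S\|$. Its conditional variance is $O(1)$ by Poincaré's inequality. The corresponding candidate satisfies
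$$
\Delta(v)\ge\frac{c'\sqrt\gamma\,\Lambda^2}{O_P(\Lambda+\sqrt\gamma L)}\to\infty
$$
in probability. Parts (ii) and (iii) of Lemma A.2 give the claim.

**(c)** It suffices to treat two kinds of subsequence.

If $L\le1/\gamma$, then $nI_\tau\rho^2\to0$. Apply Lemma A.3 with $\delta=0$ to the point mass at $(\rho,0,\dots,0)$.

If $L>1/\gamma$, then $s\to\infty$. Take $\Pi(\epsilon,\mu)$ with $\epsilon=s/(2p)$ and $\mu^2=4nI\rho^2/s=o\{\log(1+x)\}$. Then $\Pi(\mathcal B)\to1$. The first bound in (A.5) is at most $x^{-2}(e^{2\mu^2}-1)^2\to0$. Lemma A.3 again applies with $\delta=0$. ∎

### Proof of Theorem 2.3

Here $\|u\|=1$. By Lemma A.2, limiting power at least $\Phi(\delta-z_\alpha)$ follows once some candidate has $\Delta(v)\ge\delta-o_P(1)$.

**Part (i).** For the lower bound, apply Lemma A.3 to the point mass at $(\rho,0,\dots,0)$, for which $m=\beta$.

For attainment, fix $l$ with $\omega_l>0$ and take $t=\lceil2\sqrt{\log p}\rceil$. Then
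$$
u^\top\eta_t(G_l)\ge A-t\sqrt s,\qquad \|\eta_t(G_l)\|\le|A|+o_P(1).
$$
Since $s\log p=o(1/\gamma)=o(\Lambda^2)$, this candidate has $u^\top v\to1$ in probability. Hence $\Delta(v)\ge\delta-o_P(1)$.

**Part (ii), lower bound.** Choose $\iota>0$ small enough that $r'=r/(1-2\iota)<r_\kappa(b)$. Take $\Pi(\epsilon,\mu)$ with
$$
\epsilon=(1-\iota)s/p,\qquad \mu^2=nI\rho^2/\{(1-2\iota)s\}.
$$
Then $\Pi(\mathcal B)\to1$. The second bound in (A.5) is
$$
p^{\,1-\kappa-\lambda b+\lambda(\lambda-1)r'+o(1)} .
$$
If $r'<b-(1-\kappa)/2$, the exponent is negative at $\lambda=2$.

Otherwise $b>3(1-\kappa)/4$ and $b/3<r'<b$. Take $\lambda=(b+r')/(2r')\in(1,2)$. The exponent becomes $1-\kappa-(b+r')^2/(4r')$. It is negative because $\sqrt{r'}<\sqrt{1-\kappa}-\sqrt{1-\kappa-b}$. In both cases Lemma A.3 applies with $\delta=0$.

**Part (ii), attainment.** Choose $r'$, $r''$ and $l$ with $\omega_l>0$, $r'<b$ and $r_\kappa(b)<r'<r''<\omega_l^2r$. Put
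$$
\vartheta=\min(4r',1-\kappa),\qquad t=\lceil\sqrt{2\vartheta\log p}\rceil,\qquad \ell=1-b-(\sqrt\vartheta-\sqrt{r'})^2 .
$$
Then $r'<\vartheta$, and
$$
\ell>(1-\vartheta+\kappa)/2\ge\kappa. \tag{A.6}
$$
For $\vartheta=4r'$, the first inequality says $r'>b-(1-\kappa)/2$, and $r_\kappa(b)$ is never below this value. For $\vartheta=1-\kappa$, it says $\sqrt{r'}>\sqrt{1-\kappa}-\sqrt{1-\kappa-b}$. This follows from $r'>r_\kappa(b)$ when $b\ge3(1-\kappa)/4$, and from $4r'\ge1-\kappa$ otherwise.

Let $\zeta$ be an independent standard normal variable. Write $G_l=\nu+N$, where $\nu=(A-\zeta)u$ and $N=G^\perp+\zeta u\sim N(0,\mathbf I_p)$. With probability tending to one,
$$
A-\zeta\ge a_0:=\sqrt{2r''s\log p},\qquad \max_j|N_j|\le\sqrt{2\log p}.
$$
The bounds below hold pathwise on this event, so the dependence between $\nu$ and $N$ does not matter. Let $z=\eta_t(G_l)$ and $P_\pm=\sum_j(\nu_jz_j)_\pm$.

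The deterministic set $S'=\{j:a_0^2u_j^2\ge2r'\log p\}$ satisfies $\sum_{j\in S'}a_0^2u_j^2\ge2(r''-r')s\log p$. There are two cases.

- Coordinates with $a_0|u_j|>6\sqrt{\log p}$ carry at least half of this sum. Each has $\nu_jz_j\ge\nu_j^2/2$, so $P_+\ge c's$.
- Otherwise $|S'|\ge c's$. Each $j\in S'$ with $\operatorname{sign}(u_j)N_j\ge t+1-\sqrt{2r'\log p}$ contributes at least one to $P_+$. The number of such $j$ is binomial with mean $p^{\ell+o(1)}$.

In either case $P_+\ge p^{\ell-o(1)}$ with probability tending to one.

A coordinate with $\nu_jz_j<0$ lies in the support of $\beta$ and has $|N_j|>t$ and $|\nu_jz_j|\le N_j^2$. Hence $P_-=O_P(p^{1-b-\vartheta+o(1)})=o_P(P_+)$. Soft thresholding also gives $z_j^2\le2(\nu_jz_j)_++N_j^21\{|N_j|>t\}$. Therefore, with probability tending to one,
$$
\frac{\sqrt\gamma\,\nu^\top z}{\|z\|}\ge\frac{\sqrt\gamma\,P_+/2}{\{2P_++O_P(p^{1-\vartheta+o(1)})\}^{1/2}} .
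$$
The right side diverges by (A.6). Since $(A-\zeta)/\Lambda\to\omega_l$, we obtain $\Delta(z/\|z\|)\to\infty$ in probability.

**Part (iii), attainment.** The candidate $v_l=G_l/\|G_l\|$ has
$$
\Delta(v_l)=\frac{\sqrt\gamma\,\Lambda A}{(A^2+\chi^2_{p-1})^{1/2}}, \tag{A.7}
$$
with $\chi^2_{p-1}$ independent of $A$. For $\omega_l>0$, this is at least $\{\omega_l-o_P(1)\}\sqrt\gamma\,\Lambda^2/\sqrt{\Lambda^2+p}$. The last ratio increases in $\Lambda$, and $\Lambda^2\ge\{\delta+o(1)\}\sqrt{p/\gamma}$. Also $p\gamma\ge s^2\gamma/p\to\infty$. Thus $\Delta(v_l)\ge\omega_l\delta-o_P(1)$, and $\omega_l$ can be arbitrarily close to one.

**Part (iii), lower bound.** Fix $\delta_1>\delta$ and put $s'=(s\sqrt{p/\gamma})^{1/2}$, so that $\sqrt{p/\gamma}\ll s'\ll s$. Take $\Pi(\epsilon,\mu)$ with
$$
\epsilon=s'/p,\qquad \mu^2=\delta_1\sqrt{p/\gamma}/s' .
$$
Then $\epsilon\to0$, $\mu\to0$ and $\Pi(\mathcal B)\to1$. The first bound in (A.5) gives $nI_\tau E\|m\|^2\le\delta_1^2+o(1)$. To apply Lemma A.3, we show that $\|m\|$ concentrates.

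Outside a set of negligible prior mass, $nI\|\beta\|^2=\{\delta_1+o(1)\}\sqrt{p/\gamma}$. For such $\beta$, we have $A/\Lambda\to\omega_l>0$ in $L^1$, so $EA_-=o(\Lambda)$. The negative part of (A.7) therefore has expectation $o(1)$. Fatou's lemma for the positive part gives
$$
\sqrt{nI_\tau}\,E(\beta^\top v_l)\ge\omega_l\delta_1-o(1).
$$
The truncation of $X^\top\beta$ changes this expectation negligibly.

Because $v_l$ is a function of the data, $E(m^\top v_l)=E(\beta^\top v_l)$. Hence
$$
E\big(\sqrt{nI_\tau}\|m\|-\delta_1\big)^2\le E\big\|\sqrt{nI_\tau}\,m-\delta_1v_l\big\|^2\le2\delta_1^2(1-\omega_l)+o(1).
$$
The left side does not depend on $l$, so it tends to zero. Thus $E(nI_\tau\|m\|^2-\delta_1^2)_+\to0$, and Lemma A.3 bounds the minimal power by $\Phi(\delta_1-z_\alpha)+o(1)$. Letting $\delta_1\downarrow\delta$ completes the proof. ∎
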